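# The Price of Risk-Monotonicity in Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is risk-monotonic if more data does not increase its risk, whatever the distribution. Existing wrappers enforce this property and preserve the rates associated with the Bernstein condition, which suggests that monotonicity is essentially free. We show that it can have a polynomial price, and we determine the exponent. In well-specified logistic regression with $d$ Gaussian features, a plug-in classifier has excess classification risk $O(d/n)$. The optimal rate of risk-monotonic algorithms is $d^{1/4}n^{-3/4}$, up to logarithmic factors, for monotonicity both in high probability and in expectation. More generally, suppose that a $\beta$-Bernstein condition holds and that a base algorithm has rate $n^{-\rho}$, where $1/(2-\beta)<\rho<1/\beta$. We construct problems on which no risk-monotonic algorithm beats the exponent $(1+\beta\rho)/2$. We also give a wrapper that attains this exponent, given the base rate and a suboptimal fallback hypothesis. The previous guarantee had exponent $1/(2-\beta)$.

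## 1 Introduction

Someone who pays for more data expects a predictor that is at least as good as before. Standard algorithms make no such promise: even empirical risk minimization can get worse as the sample grows [9]. This led Viering et al. [14] to ask for algorithms with provably monotonic risk curves.

Mhammedi [11] gave a wrapper whose outputs $P_n$ have non-increasing risk with high probability, for any bounded loss. Write $\mathcal E$ for the excess risk and $\mathsf B$ for the base algorithm. Under a $\beta$-Bernstein condition, the risk decomposition of [11, Theorem 9] has the form

$$\mathcal E(P_n)\le 3\,\mathcal E(\mathsf B(Z_{1:n}))+O\Big(\frac{\mathrm{KL}+\ln(\ln n/\delta)}{n}\Big)^{\frac1{2-\beta}},\tag{1}$$

where $\mathrm{KL}$ is a PAC-Bayesian complexity term. That work concludes that monotonicity costs almost nothing in excess risk rates.

This conclusion is justified when the first term of (1) dominates. However, plug-in rules in well-specified models are often faster than the second term [1, 5, 7]. In logistic regression with the zero-one loss we have $\beta=1/2$, so the second term is about $n^{-2/3}$, while the first can be of order $1/n$. This leaves the following question:

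*How much of the rate of a fast learner can a risk-monotonic algorithm keep?*

**Contributions.** We answer this question up to logarithmic factors.

| Problem | Base algorithm | Guarantee (1) | Optimal monotonic rate |
|---|---|---|---|
| Logistic model, fixed $d$ | $n^{-1}$ | $n^{-2/3}$ | $n^{-3/4}$ |
| $\beta$-Bernstein, $\frac1{2-\beta}<\rho<\frac1\beta$ | $n^{-\rho}$ | $n^{-1/(2-\beta)}$ | $n^{-(1+\beta\rho)/2}$ |

Our main result is the lower bound (Theorem 5). It applies to all algorithms, including randomized and improper ones that know the model, and it uses only i.i.d. data. It covers the high-probability notion of [11] when $\delta$ is below a constant, and also the classical notion of monotonicity in expectation.

The matching upper bounds (Theorems 9 and 10) show that the exponent $1/(2-\beta)$ in (1) can be improved. The high-probability version holds for every bounded loss under the martingale assumption of [11], with no KL term.

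**Approach Overview.** After $n$ samples, any learner misclassifies a constant fraction of a low-margin region of some mass $w_n$. In the logistic model, $w_n\asymp\sqrt{d/n}$. A consistent learner must eventually correct these mistakes. However, the data cannot exclude that the labels in this region have the opposite bias, of size $(nw_n)^{-1/2}$. In that case the correction increases the risk by about $\sqrt{w_n/n}$. To remain monotonic, the learner must hold this much excess risk in reserve and release it when it makes the correction.

The difficulty is that the learner chooses where and when to correct its mistakes, possibly at random. We handle all locations at once with a potential that weights each mistake by a power of its margin rank. We handle the timing with a maximal inequality. Our wrapper reverses the argument: it creates the reserve deliberately, by mixing in a poor hypothesis.

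**Related Works.** Devroye et al. [4] asked whether a universally consistent classifier can be monotonic in expectation, and Pestov [12] constructed one. Viering et al. [15] used validation tests to decide when to update a model. Bousquet et al. [2] made every classification algorithm monotonic in expectation, losing a constant fraction of the sample and an additive $O(\sqrt{\ln n/n})$ in risk. These works and [11] establish upper bounds.

Our wrapper builds on two ideas from [2]: mixing in a decreasing amount of noise, and choosing between a classifier and its negation by a vote. What we add is to spend the noise reduction on accepting candidates that cannot be certified as improvements. Such non-inferiority tests were studied for model updates in [6]. Our lower bound is related in spirit to the limits of honest confidence intervals [10], where validity over a large family restricts performance on a small one.

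**Outline.** Section 2 fixes the setting. Section 3 states the lower bounds, and Section 4 gives the wrapper. Section 5 discusses what remains open. Appendix A contains technical lemmas, and Appendices B and C contain the proofs.

## 2 Preliminaries

**Setting and Notation.** Let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a loss, extended by averaging to distributions $Q\in\triangle(\mathcal H)$. The data are $Z_1,Z_2,\dots$, and $\mathbf E_{t}$ denotes expectation given $Z_{1:t}$. An algorithm maps $Z_{1:n}$ to $P_n\in\triangle(\mathcal H)$, possibly using an independent random seed. We work under the process assumption of [11], which includes i.i.d. data.

**Assumption 1 (Process Assumption).** There is a function $L$ such that $\mathbf E_{t-1}[\ell(h,Z_t)]=L(h)$ for all $h$ and $t$.

Conditions on $\mathbf E_{t-1}$ are understood to hold under a regular conditional law, simultaneously for all $h$. When discussing rates, we assume that $L$ has a minimizer $h_\star$ and write $\mathcal E(Q)=L(Q)-L(h_\star)$.

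**Definition 1 (Risk Monotonicity).** Each of the following properties must hold for every i.i.d. distribution, with the same $N$. An algorithm is

- *$(\delta,N)$-risk-monotonic* if, with probability at least $1-\delta$, $L(P_{n+1})\le L(P_n)$ for all $n\ge N$;
- *monotonic in expectation* if $\mathbf E L(P_{n+1})\le \mathbf E L(P_n)$ for all $n$;
- *almost monotonic in expectation* if $\mathbf E L(P_{n+1})\le \mathbf E L(P_n)+(n+1)^{-2}$ for all $n\ge N$.

The last property is the guarantee of [11, Theorem 11] with slack exponent $2$.

**Definition 2 (Bernstein Condition).** The $(\beta,B)$-Bernstein condition holds if $\mathbf E_{t-1}[(\ell(h,Z_t)-\ell(h_\star,Z_t))^2]\le B\,\mathcal E(h)^\beta$ for all $h$ and $t$.

By Jensen's inequality, the same bound then holds for every $Q\in\triangle(\mathcal H)$. Throughout, $\beta\in(0,1)$.

**Definition 3 (Base Rate).** An algorithm $\mathsf B$ has *rate $(a,\rho)$* if $\mathbf P[\mathcal E(\mathsf B(Z_{1:n}))>a(\lambda/n)^\rho]\le e^{-\lambda}$ for all $n,\lambda\ge1$.

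**Additional useful definitions.** In *binary classification*, $Z=(X,Y)$ with $Y\in\{\pm1\}$, the loss is the zero-one loss, and $\mathcal H$ contains all measurable classifiers. Let $\eta(x)=\mathbf E[Y\mid X=x]$, so that $h_\star=\operatorname{sign}\eta$. Let $D_Q(x)$ be the probability that $h\sim Q$ disagrees with $h_\star$ at $x$. Then

$$\mathcal E(Q)=\mathbf E_X[\,|\eta(X)|\,D_Q(X)\,].$$

## 3 New Lower Bounds for Risk-Monotonic Algorithms

We first isolate the two properties of a classification model that drive the lower bound.

**Definition 4 (Hard Model).** Let $\beta/(2-\beta)\le\tau<1$ and $w>0$, and put $w_n=wn^{-\tau}$. A family of distributions $(\mathcal D_\theta)$ with a prior $\pi$ is *$(\beta,\tau,w)$-hard* if there are a constant $b>0$ and variables $U=U_\theta(X)$ with the following properties.

- **(H1)** Under each $\mathcal D_\theta$, $U$ is uniform on $(0,1]$ and $|\eta(X)|\ge bU^{1/\beta-1}$. Moreover, $|\eta(X)|\le1/2$ whenever $U\le1/2$.
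- **(H2)** For all large $n$, every algorithm satisfies $\mathbf E[D_{P_n}(X)\mathbb 1\{U\le w_n\}]\ge w_n/3$. Here $\theta\sim\pi$, and the data and $X$ are drawn independently from $\mathcal D_\theta$.

The variable $U$ ranks points by margin. Condition (H1) implies the $(\beta,1+1/b)$-Bernstein condition (Lemma 12). Condition (H2) says that the lowest-margin mass $w_n$ cannot be resolved from $n$ samples. On their own, these conditions force an excess risk of order only $w_n^{1/\beta}$. Monotonicity forces $\sqrt{w_n/n}$.

**Theorem 5 (Price of Monotonicity).** There is $c=c(\beta,\tau)>0$ such that the following holds in every $(\beta,\tau,w)$-hard model, with $\theta\sim\pi$.

(a) Every $(\delta,N)$-risk-monotonic algorithm with $\delta\le\beta/50$ satisfies

$$\limsup_{n\to\infty}\ \mathbf P\Big[\mathcal E(P_n)>c\sqrt{w_n/n}\Big]\ge\beta/50 .$$

(b) Every algorithm that is almost monotonic in expectation satisfies

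$$\mathbf E[\mathcal E(P_n)]>c\sqrt{\frac{w_n}{n\ln n}}\quad\text{for infinitely many }n .$$

By the reverse Fatou lemma, part (a) also holds for some fixed $\theta$, which does not depend on $n$. The proofs for this section are in Appendix B.

Our main example is the *logistic model*. Here $d\ge2$, $\theta$ is a unit vector, $X\sim\mathcal N(0,I_d)$, and $\mathbf P[Y=1\mid X]=(1+e^{-\langle\theta,X\rangle})^{-1}$.

**Proposition 6 (Logistic Regression).** With the uniform prior, the logistic model is $(\frac12,\frac12,\frac{\sqrt d}{100})$-hard, with $b=0.4$. The averaging classifier $x\mapsto\operatorname{sign}\langle\sum_tY_tX_t,x\rangle$ of [13] has rate $(Cd,1)$ for every $\theta$, where $C$ is a universal constant.

For this model, $\sqrt{w_n/n}=d^{1/4}n^{-3/4}/10$. The next result covers the other exponents.

**Proposition 7 (All Exponents).** Let $1/(2-\beta)<\rho<1/\beta$. There is a $(\beta,\beta\rho,\frac1{20})$-hard model in which one deterministic classification algorithm has rate $(16^\rho,\rho)$ for every $\theta$.

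In particular, take $\rho=1$ and $\beta$ small. The base rate is then $1/n$, while the monotonic exponent is at most $(1+\beta)/2$. Hence the additive term in the transformation of [2] cannot be reduced to $O(n^{-1/2-\varepsilon})$ for any $\varepsilon>0$.

**Remark 8.** The proof of Theorem 5 uses monotonicity only near the model. The distributions involved have the same feature marginal as some $\mathcal D_\theta$, and their regression functions can be taken arbitrarily close to that of $\mathcal D_\theta$ in supremum norm.

## 4 A Risk-Monotonic Wrapper with the Optimal Exponent

Our wrapper is tuned with the constants in the next assumption. The assumption is needed only for the rate. Monotonicity holds even when it fails.

**Assumption 2 (Fast Base Algorithm).** The $(\beta,B)$-Bernstein condition holds. The base algorithm $\mathsf B$ has rate $(a,\rho)$, where $1/(2-\beta)<\rho<1/\beta$. A given fallback $Q_0\in\triangle(\mathcal H)$ satisfies $\mathcal E(Q_0)\ge\Delta$, where $\Delta\in(0,1]$.

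In a hard model, random guessing is a fallback with $\Delta=b\beta/2$.

Let $\mu=(1+\beta\rho)/2$ and $n_k=8^k$. Let $\lambda_k\ge1$ satisfy $\lambda_{k-1}\le\lambda_k\le2\lambda_{k-1}$ for $k\ge3$. Define

$$\epsilon_k=\frac{\lambda_k}{n_k},\qquad r_k=a\epsilon_k^\rho,\qquad \xi_k=\sqrt{Br_k^\beta\epsilon_k}=\sqrt{Ba^\beta}\,\epsilon_k^\mu,$$

$$\nu_k=\frac{\epsilon_k}{\xi_k},\qquad \gamma_k=\frac{400\,\xi_k}{\Delta},\qquad t_k=(24B\nu_k)^{\frac1{1-\beta}}.$$

Since $\epsilon_k\le\epsilon_{k-1}/4$ and $1/2<\mu<\min(1,\rho)$, we have $\gamma_k\le\gamma_{k-1}/2$. For the same reason, there is $k_0\ge3$ such that

$$\nu_k\le\tfrac12,\quad \gamma_k\le\tfrac12,\quad r_k\le\xi_k,\quad \gamma_k^2\le\xi_k,\quad t_k\le\Delta\qquad\text{for all }k\ge k_0. \tag{2}$$

The candidate at epoch $k$ is $\widetilde S_k=\mathsf B(Z_{1:n_k})$. For $Q\in\triangle(\mathcal H)$, put

$$W_t=(1-\tfrac{\gamma_k}3)\,\ell(Q,Z_t)+\tfrac{\gamma_k}3\,\ell(Q_0,Z_t)-\ell(\widetilde S_k,Z_t).$$

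We say that $\mathrm{Test}_k(Q)$ *passes* if

$$\sum_{t=n_k+1}^{2n_k}\big(\nu_kW_t-\nu_k^2W_t^2\big)\ge\lambda_k .$$

Thus the candidate only has to beat a slightly degraded version of $Q$.

> **Algorithm 1: A Wrapper with a Risk Reserve**
>
> 1. Set $S_{k_0-1}=Q_0$. Output $P_n=Q_0$ for $n<3n_{k_0}$.
> 2. For $k=k_0,k_0+1,\dots$:
>    - If $\mathrm{Test}_k(S_{k-1})$ passes, set $S_k=\widetilde S_k$. Otherwise, set $S_k=S_{k-1}$.
>    - Output $P_n=(1-\gamma_k)S_k+\gamma_kQ_0$ for $3n_k\le n<3n_{k+1}$.

**Theorem 9 (Risk Monotonicity and Rate).** Let $\delta\in(0,1)$ and $\lambda_k=\ln(k^2/\delta)$. Under Assumption 1, the sequence $(L(P_n))_{n\ge1}$ is non-increasing with probability at least $1-\delta$. If Assumption 2 also holds, then with probability at least $1-2\delta$,

$$\forall n\ge3n_{k_0},\qquad \mathcal E(P_n)\le \frac{C\sqrt{Ba^\beta}}{\Delta}\Big(\frac{\ln(\ln n/\delta)}{n}\Big)^{\frac{1+\beta\rho}2},$$

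where $C$ is a universal constant.

**Risk monotonicity in expectation.** Consider i.i.d. binary classification with a base algorithm that returns deterministic classifiers. Let $Q_0$ be random guessing, and let $-Q$ denote $Q$ with its predictions negated. Following the symmetrization idea of [2], we make two changes.

1. The candidate is accepted only if both $\mathrm{Test}_k(S_{k-1})$ and $\mathrm{Test}_k(-S_{k-1})$ pass.
2. The output uses $\omega_kS_k$ in place of $S_k$. Here $\omega_k$ is the majority of the $n_k-1$ signs $Y_tS_k(X_t)$ with $2n_k<t<3n_k$. If $S_k=Q_0$, we set $\omega_k=1$.

**Theorem 10.** Let $p=1+\lceil\rho(1-\beta)/(1-\mu)\rceil$ and $\lambda_k=p\ln n_k$. The modified algorithm is monotonic in expectation. Under Assumption 2, for all $n$ above a threshold depending only on $(\beta,B,a,\rho,\Delta)$,

$$\mathbf E[\mathcal E(P_n)]\le\frac{C\sqrt{Ba^\beta}}{\Delta}\Big(\frac{p\ln n}{n}\Big)^{\frac{1+\beta\rho}2}.$$

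Both theorems are proved in Appendix C. Combining them with Section 3 gives the rates announced in the introduction.

**Corollary 11 (Optimal Rates).** In the logistic model, as $n\to\infty$ and up to universal constants:

- the optimal rate of $(\delta,N)$-risk-monotonic algorithms with $\delta\le1/100$ lies between $d^{1/4}n^{-3/4}$ and $d^{1/4}(\ln(\ln n/\delta)/n)^{3/4}$;
- the optimal rate of algorithms that are monotonic in expectation lies between $d^{1/4}n^{-3/4}/\sqrt{\ln n}$ and $d^{1/4}(\ln n/n)^{3/4}$.

The bounds hold in the senses of Theorems 5, 9 and 10. In the model of Proposition 7, the optimal exponent for both notions is $(1+\beta\rho)/2$, where $\delta\le\beta/50$ for the first.

## 5 Discussion and Future Work

A base algorithm with excess risk $r$ produces hypotheses whose losses differ with variance $O(r^\beta)$. They can therefore be compared to accuracy $\sqrt{r^\beta/n}$. Our results show that, in the range considered, this accuracy of comparison is the price of monotonicity. It equals $r$ at the Bernstein rate $r=n^{-1/(2-\beta)}$, which explains why no polynomial price appeared in [11].

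Several questions remain open. Our bounds leave logarithmic gaps, and the lower bounds hold along a subsequence of sample sizes. We do not know the optimal exponent when $\delta$ is close to one. Finally, our wrapper needs a fallback and a bound on the base rate, while that of [11] needs neither. It would be useful to know how much of the improvement survives without this information.

## A Technical Results

Fix a hard model and a parameter $\theta$. For $v>0$, define

$$\psi(u)=u^{-2/3}\mathbb 1\{u\le\tfrac12\},\qquad \psi_v(u)=\psi(u)\mathbb 1\{u>v\},$$

$$\Psi(Q)=\mathbf E_X[\psi(U)D_Q(X)],\qquad \Psi_v(Q)=\mathbf E_X[\psi_v(U)D_Q(X)].$$

The quantities $\mathcal E$, $\Psi$, $\Psi_v$ and $h_\star$ always refer to $\mathcal D_\theta$, even when the data come from another distribution. Since $U$ is uniform, integration gives

$$\Psi\le3,\qquad 0\le\Psi-\Psi_v\le3v^{1/3},\qquad \mathbf E[\psi_v(U)^2]\le3v^{-1/3}. \tag{3}$$

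**Lemma 12.** We have $\Psi(Q)\le(3+1/b)\,\mathcal E(Q)^{\beta/3}$. Moreover, the $(\beta,1+1/b)$-Bernstein condition holds.

*Proof.* On $\{U>v\}$, condition (H1) gives $\psi(U)\le|\eta|v^{1/3-1/\beta}/b$ and $1\le|\eta|v^{1-1/\beta}/b$. Therefore

$$\Psi(Q)\le3v^{1/3}+\mathcal E(Q)v^{1/3-1/\beta}/b,\qquad \mathbf E_X D_Q\le v+\mathcal E(Q)v^{1-1/\beta}/b.$$

Take $v=\mathcal E(Q)^\beta$, or let $v\to0$ if $\mathcal E(Q)=0$. For the second claim, note that $(\ell(h,Z)-\ell(h_\star,Z))^2=D_h(X)$. ∎

The next lemma constructs a nearby distribution that rewards mistakes at low margin.

**Lemma 13 (Perturbation).** Fix $\kappa\in(0,1)$. For an integer $m$ and $\sigma\in(0,1]$, put

$$v=\kappa w_m,\qquad s=\sigma v^{1/6}/\sqrt m .$$

Let $\mathcal D'$ have the feature marginal of $\mathcal D_\theta$ and the regression function $\eta'=\eta-s\psi_v(U)h_\star$. For all large $m$, uniformly in $\theta$, this is a valid distribution and the following hold.

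(i) The risk under $\mathcal D'$ is $L'(Q)=\mathcal E(Q)-s\Psi_v(Q)+\text{const}$, where the constant does not depend on $Q$.

(ii) The total variation distance between $\mathcal D_\theta^m$ and $(\mathcal D')^m$ is at most $2\sigma$.

(iii) If $\sigma=1/(20\sqrt{\ln m})$, then every function $V\in[0,3]$ of $Z_{1:m}$ and the seed satisfies

$$\mathbf E'V\le2\mathbf EV+3/m,\qquad \mathbf EV\le2\mathbf E'V+3/m.$$

*Proof.* We have $s\psi_v\le\sigma/\sqrt{vm}$, and $vm$ grows polynomially because $\tau<1$. So $s\psi_v\le1/4$ for large $m$. Since $|\eta|\le1/2$ wherever $\psi_v(U)\neq0$, the distribution is valid.

(i) The mean prediction of $Q$ is $h_\star(1-2D_Q)$. Hence $L'(Q)-L(Q)=\frac s2\mathbf E_X[\psi_v(U)(1-2D_Q)]$.

(ii) The likelihood ratio of one sample is $1+\chi$, where $\chi=-Ys\psi_v(U)h_\star/(1+Y\eta)$. By (3),

$$\mathrm{KL}(\mathcal D'\|\mathcal D_\theta)\le\mathbf E\chi^2=\mathbf E\frac{s^2\psi_v(U)^2}{1-\eta^2}\le\frac{4\sigma^2}m .$$

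Pinsker's inequality gives the claim.

(iii) Let $\Lambda=\ln(1+\chi)$. Since $|\chi|\le2s\psi_v\le1/2$, we have $|\Lambda|\le2|\chi|\le4s\psi_v=o(\sigma^2)$. Under either distribution, the second moment of $\Lambda$ is at most $48\sigma^2/m$. Also,

$$\mathbf E\Lambda\le0\le\mathbf E'\Lambda,\qquad \mathbf E'\Lambda-\mathbf E\Lambda=\mathbf E[\chi\Lambda]\le8\sigma^2/m.$$

Thus, under either distribution, the log-likelihood ratio of $m$ samples has mean $o(1)$. By Bernstein's inequality, it deviates from its mean by more than $1/2$ with probability at most

$$2\exp\Big(-\frac1{384\,\sigma^2(1+o(1))}\Big)=2m^{-400/384+o(1)}\le\frac1m.$$

Since $1/2<\ln 2$, the likelihood ratio lies in $[1/2,2]$ outside an event of probability at most $1/m$ under each distribution. Both inequalities follow. ∎

We also need a discrete form of Riesz's rising sun lemma.

**Lemma 14.** Let $\alpha\in(0,1)$, and suppose that $M$ of the indices $1,\dots,K$ are marked bad. Call $k$ *regular* if, for every $l\in[k,K]$, at most $\alpha(l-k+1)$ indices in $[k,l]$ are bad. Then at most $M/\alpha$ indices are irregular.

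*Proof.* Take the smallest irregular $k$ and an interval $[k,l]$ witnessing its irregularity. Repeat with the smallest irregular index above $l$. The resulting intervals are disjoint and cover all irregular indices. Each has a fraction of bad indices greater than $\alpha$. ∎

## B Proofs of the Lower Bounds

In the proof of Theorem 5, put $\mu=(1+\tau)/2$. The assumption $\tau\ge\beta/(2-\beta)$ is equivalent to $\beta\mu\le\tau$.

### B.1 Proof of Theorem 5(a)

Set $\sigma=\beta/2000$. Choose $\kappa$, and then $c$, so small that

$$\zeta:=3\kappa^{1/3}+\frac{c}{\sigma\kappa^{1/6}}\le\frac{2^{\tau/12}-1}{40}.\tag{4}$$

Suppose that the conclusion fails.

**Step 1: Most scales are good.** For large $m$, take $v$, $s$ and $\mathcal D'$ from Lemma 13. Let $\mathcal M_m$ be the event that

$$\mathcal E(P_m)-s\Psi_v(P_m)\le\mathcal E(P_n)-s\Psi_v(P_n)\quad\text{for all }N\le n\le m .$$

By Lemma 13(i) and monotonicity, this event has probability at least $1-\delta$ under $\mathcal D'$. It involves only $m$ samples. By Lemma 13(ii), its probability under $\mathcal D_\theta$ is at least $1-\delta-\beta/1000$.

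Call $k$ *good* if, for $m=2^k$, the event $\mathcal M_m$ holds and $\mathcal E(P_m)\le c\sqrt{w_m/m}$. Otherwise call it *bad*. There is a deterministic $k_*$ such that

$$\mathbf P[k\text{ is bad}]\le\frac\beta{50}+\frac\beta{1000}+\frac\beta{50}=0.041\beta\qquad\text{for all }k\ge k_*.\tag{5}$$

Enlarge $k_*$ so that, for $n\ge2^{k_*}$, we have $n\ge N$, $w_n\le1/2$, and (H2). Declare all indices below $k_*$ bad.

**Step 2: The potential falls slowly between good scales.** Let $k<l$ be good, and put $n=2^k$ and $m=2^l$. By $\mathcal M_m$, (3), and $\mathcal E(P_m)\ge0$,

$$\Psi(P_n)\le\Psi(P_m)+3v^{1/3}+\frac{\mathcal E(P_n)}s\le\Psi(P_m)+\zeta\,w_m^{1/3}\Big(\frac mn\Big)^\mu.\tag{6}$$

The last step uses $\mathcal E(P_n)\le c\sqrt{w_n/n}$ and $w_n=w_m(m/n)^\tau$.

**Step 3: The potential is small at regular scales.** Let $K$ be large. Put

$$\alpha=\frac\tau{4\mu}\le\frac14,\qquad K_0=\Big\lfloor\frac{2\beta\mu K}{3\tau}\Big\rfloor\le K.$$

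Suppose that $k\in[k_*,K_0]$ is regular in the sense of Lemma 14, and write $n=2^k$. Taking $l=k$ in the definition shows that $k$ is good. List the good indices in $[k,K]$ as $k+j_0<\dots<k+j_I$, where $j_0=0$. Regularity gives

$$j_i-j_{i-1}\le1+\alpha j_i,\qquad k+j_I\ge3K/4 .$$

Apply (6) to consecutive good indices. The $i$-th error term is at most

$$\zeta\,w_n^{1/3}\,2^{-\tau j_i/3}\,2^{\mu(1+\alpha j_i)}\le2\zeta\,w_n^{1/3}\,2^{-\tau j_i/12}.$$

By (4), these terms sum to at most $w_n^{1/3}/20$.

By Lemma 12, the potential at the last good index is $O(2^{-\beta\mu K/4})$, with a deterministic constant. On the other hand, $k\le K_0$ gives $w_n^{1/3}\ge w^{1/3}2^{-2\beta\mu K/9}$. Since $1/4>2/9$, that potential is at most $w_n^{1/3}/20$ for large $K$. Hence

$$\Psi(P_n)\le w_n^{1/3}/10.\tag{7}$$

**Step 4: Counting.** Let $F_n=w_n^{-1}\mathbf E_X[D_{P_n}(X)\mathbb 1\{U\le w_n\}]$. This variable lies in $[0,1]$ and has mean at least $1/3$ by (H2). Therefore $\mathbf P[F_n\ge1/9]\ge1/4$.

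We also have $\Psi(P_n)\ge w_n^{1/3}F_n$. Comparing with (7), each $k\in[k_*,K_0]$ is irregular with probability at least $1/4$. Taking expectations in Lemma 14 and using (5),

$$\frac{K_0-k_*}4\le\frac{k_*+0.041\beta K}\alpha .$$

Multiply by $\alpha/K$ and let $K\to\infty$. This gives $\beta/24\le0.041\beta$, which is false. ∎

### B.2 Proof of Theorem 5(b)

Fix an integer $R$ with $R^{\beta\mu/3}\ge8$. Suppose that $\mathbf E\mathcal E(P_n)\le c\sqrt{w_n/(n\ln n)}$ for all large $n$, and put $y_n=\mathbf E\Psi(P_n)$.

Apply Lemma 13 with $m=Rn$ and $\sigma=1/(20\sqrt{\ln m})$. Summing the monotonicity inequalities under $\mathcal D'$ gives $\mathbf E'L'(P_m)\le\mathbf E'L'(P_n)+1/n$. By Lemma 13(i),

$$\mathbf E'\Psi_v(P_n)\le\mathbf E'\Psi(P_m)+\frac{\mathbf E'\mathcal E(P_n)+1/n}s .$$

Use (3) and Lemma 13(iii), and then average over $\theta$. We obtain

$$y_n\le4y_m+3v^{1/3}+\frac{4\,\mathbf E\mathcal E(P_n)}s+\frac{17}{ns}.$$

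The two middle terms sum to at most $\big(3\kappa^{1/3}+80c\kappa^{-1/6}R^\mu+o(1)\big)w_m^{1/3}$. The last term is $o(w_n^{1/3})$, because $nw_n/\ln n\to\infty$. Choose $\kappa$, and then $c$, small enough in terms of $\beta$ and $\tau$. For all large $n$, we get

$$y_n\le4y_{Rn}+w_n^{1/3}/10 .$$

Since $R^{\tau/3}\ge8$, iteration gives $y_n\le4^jy_{R^jn}+w_n^{1/3}/5$ for every $j$. By Lemma 12 and Jensen's inequality, $y_m=O(m^{-\beta\mu/3})$, so $4^jy_{R^jn}\to0$. Thus $y_n\le w_n^{1/3}/5$. But (H2) gives $y_n\ge w_n^{1/3}/3$, a contradiction. ∎

### B.3 Proof of Proposition 6

**Condition (H1).** Put $T=\langle\theta,X\rangle$ and $U=2\Phi(|T|)-1$, where $\Phi$ is the standard normal distribution function. Then $U$ is uniform, and

$$|\eta|=\tanh(|T|/2)\ge0.4\min(1,|T|)\ge0.4\,U.$$

If $U\le1/2$, then $|T|\le0.68$. In that case $|\eta|\le1/2$ and $|T|\le2U$.

**Condition (H2).** Fix the test point $x$. Pair $\theta$ with its reflection $\theta'=\theta-2\langle\theta,x\rangle x/\|x\|^2$. This map preserves the prior and $U$, and it flips $h_\star(x)$. When $U\le w_n\le1/2$, we have $\|\theta-\theta'\|\le4w_n/\|x\|$.

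The second derivative of $\ln(1+e^t)$ is at most $1/4$, so $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_{\theta'})\le\|\theta-\theta'\|^2/8$. By Pinsker's inequality, the two laws of $Z_{1:n}$ are within total variation distance $w/\|x\|$. The average of $\mathbf E D_{P_n}(x)$ over the pair is therefore at least $\frac12\big(1-\min(1,w/\|x\|)\big)$.

Given $\theta$ and $T$, the variable $\|X\|^2$ dominates a $\chi^2_{d-1}$ variable. Chernoff's bound gives $\mathbf P[\chi^2_{d-1}\le(d-1)/100]\le\sqrt{e/100}<1/6$. Outside this event, $w/\|X\|\le\sqrt2/10<1/6$. Hence the conditional mean of $\min(1,w/\|X\|)$ is at most $1/3$, which proves (H2).

**The base rate.** A halfspace whose normal makes an angle $\varphi\le\pi/2$ with $\theta$ has excess risk at most $\varphi^2$. Indeed, the disagreement region has probability $\varphi/\pi$. On it, $|\eta|\le|T|/2\le\varphi\|X'\|/2$, where $X'$ is the projection of $X$ onto the plane of the two normals. The norm $\|X'\|$ is independent of the direction of $X'$ and has mean $\sqrt{\pi/2}$.

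Write $n^{-1}\sum_tY_tX_t=\hat\theta_\parallel\theta+\hat\theta_\perp$, with $\hat\theta_\perp$ orthogonal to $\theta$. The scalar $\hat\theta_\parallel$ is an average of sub-Gaussian variables with mean $a_0=\mathbf E[T\tanh(T/2)]>0$. So $\hat\theta_\parallel\ge a_0/2$ except with probability $e^{-c_1n}$, for a universal $c_1>0$. Also, $n\|\hat\theta_\perp\|^2\sim\chi^2_{d-1}$, and this exceeds $2d+6\lambda$ with probability at most $e^{-2\lambda}$ [8, Lemma 1].

If $2\lambda\le c_1n$, then with probability at least $1-2e^{-2\lambda}\ge1-e^{-\lambda}$,

$$\mathcal E\le\tan^2\varphi\le\frac{4(2d+6\lambda)}{a_0^2\,n}\le\frac{Cd\lambda}n.$$

If $2\lambda>c_1n$, the bound is trivial for large enough $C$. ∎

### B.4 Proof of Proposition 7

Put $\tau=\beta\rho$, and let $\theta_1,\theta_2,\dots$ be independent uniform signs. The feature is $X=(U,V)$, where $U$ is uniform on $(0,1]$. We say that $U$ has *level* $j$ if $2^{-j}<U\le2^{1-j}$. Given $U$ at level $j$, let $Y$ and $V$ be independent signs with means $\theta_j\eta_j$ and $\theta_jq_j$, where

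$$\eta_j=\tfrac12\,2^{-j(1/\beta-1)},\qquad q_j=\tfrac12\,2^{-j(1/\tau-1)/2}.$$

Since $\tau\ge\beta/(2-\beta)$, we have $\eta_j\le q_j$. Condition (H1) holds with $b=2^{-1/\beta}$.

**Condition (H2).** Fix a test value $U\le w_n$ at level $j$, and pair $\theta$ with the sequence obtained by flipping $\theta_j$. Two signs with means $\pm q$, where $q\le1/2$, have KL divergence at most $3q^2$. So the divergence between the two laws of $Z_{1:n}$ is at most

$$6n2^{-j}q_j^2=\tfrac32n2^{-j/\tau}\le\tfrac32w^{1/\tau}\le\tfrac3{40}.$$

The prediction may also use the test bit $V$, which adds at most $q_j$ to the total variation distance. The total is at most $\sqrt{3/80}+q_j$, which is below $1/3$ for large $n$. The average disagreement probability over the pair is thus at least $1/3$.

**The base rate.** At each level, predict the majority of the bits $V_t$ observed there, breaking ties by $+1$. By Chernoff's bound, level $j$ is wrong with probability at most

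$$\Big(1-2^{-j}\big(1-\sqrt{1-q_j^2}\big)\Big)^n\le\exp(-n2^{-j/\tau}/8).$$

Let $J$ be the first level with $n2^{-J/\tau}<16\lambda$. All levels below $J$ are correct, except with probability at most $\sum_{i\ge0}e^{-2\lambda2^i}\le e^{-\lambda}$. When they are correct,

$$\mathcal E\le\sum_{j\ge J}2^{-j}\eta_j\le2^{-J/\beta}\le(16\lambda/n)^\rho .\qquad∎$$

## C Proofs of Monotonicity and Excess Risk Rates

Write $G(Q)=L(Q_0)-L(Q)$ for the gain over the fallback.

**Lemma 15.** Suppose that Assumption 1 holds. Let $k\ge k_0$, and let $Q$ be determined by $Z_{1:n_k}$. The following hold conditionally on $Z_{1:n_k}$.

(i) If $G(\widetilde S_k)\le(1-\gamma_k/3)G(Q)$, then $\mathrm{Test}_k(Q)$ passes with probability at most $e^{-\lambda_k}$.

(ii) Under Assumption 2, if $\mathcal E(\widetilde S_k)\le r_k$ and $\mathcal E(Q)\notin(r_{k-1},t_k)$, then it fails with probability at most $e^{-\lambda_k}$.

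*Proof.* We drop the index $k$ from $\nu$, $\gamma$, $\xi$ and $\lambda$. The variables $W_t$ lie in $[-1,1]$ and have the constant conditional mean $\bar W=G(\widetilde S_k)-(1-\gamma/3)G(Q)$.

(i) We use $e^{x-x^2}\le1+x$ for $x\ge-1/2$ [3, Lemma 1]. It gives $\mathbf E_{t-1}e^{\nu W_t-\nu^2W_t^2}\le1+\nu\bar W\le1$. Apply Markov's inequality to the product over $t$.

(ii) Decompose $W_t$ into three excess losses relative to $h_\star$. Assumption 2 gives

$$\bar W\ge\frac{\mathcal E(Q)}2+\frac{\gamma\Delta}3-r_k,\qquad \mathbf E_{t-1}W_t^2\le\bar V:=3B\mathcal E(Q)^\beta+3Br_k^\beta+\frac{\gamma^2}3 .$$

Using (2) and $\nu Br_k^\beta=\xi$, we get

$$\bar W-4\nu\bar V\ge\Big[\frac{\mathcal E(Q)}2-12\nu B\,\mathcal E(Q)^\beta\Big]+(133-1-12-1)\,\xi .$$

If $\mathcal E(Q)\ge t_k$, the bracket is non-negative. If $\mathcal E(Q)\le r_{k-1}$, it is at least $-96\xi$, because $r_{k-1}^\beta\le8r_k^\beta$. In both cases, $\bar W-4\nu\bar V\ge2\xi$.

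Since $e^y\le1+y+y^2$ for $y\le1$,

$$\mathbf E_{t-1}e^{-\nu W_t+\nu^2W_t^2}\le1-\nu\bar W+4\nu^2\bar V\le e^{-2\nu\xi}=e^{-2\lambda/n_k}.$$

Markov's inequality bounds the failure probability by $e^\lambda e^{-2\lambda}$. ∎

### C.1 Proof of Theorem 9

**Monotonicity.** We have $\sum_{k\ge k_0}e^{-\lambda_k}\le\delta$. So, with probability at least $1-\delta$, no test passes in the situation of Lemma 15(i). On this event, induction from $G(Q_0)=0$ gives

$$G(S_k)\ge(1-\gamma_k/3)\,G(S_{k-1})\ge0 .$$

The gain of the output at epoch $k$ is therefore

$$(1-\gamma_k)G(S_k)\ge(1-2\gamma_k)G(S_{k-1})\ge(1-\gamma_{k-1})G(S_{k-1}).$$

The right-hand side is the gain of the previous output.

**Rate.** By Assumption 2 and Lemma 15(ii), with probability at least $1-2\delta$, two things hold at every epoch. First, $\mathcal E(\widetilde S_k)\le r_k$. Second, the test passes whenever $\mathcal E(S_{k-1})\notin(r_{k-1},t_k)$.

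On this event, the first candidate is accepted because $\mathcal E(Q_0)\ge\Delta\ge t_{k_0}$. After an acceptance at epoch $k$ we have $\mathcal E(S_k)\le r_k$, so the next candidate is accepted too. Hence, for $3n_k\le n<3n_{k+1}$,

$$\mathcal E(P_n)\le r_k+\gamma_k\le401\,\xi_k/\Delta .$$

Finally, $n<24n_k$ and $\lambda_k\le2\ln(\ln n/\delta)$. ∎

### C.2 Proof of Theorem 10

**Monotonicity.** Here $G(-Q)=-G(Q)$, and $\mathbf E[Yh(X)]=2G(h)$ for a classifier $h$. Write $n_k-1=2q+1$. By the beta-integral formula for binomial tails, the majority of $2q+1$ independent signs with mean $z$ has expectation

$$M_k(z)=\frac{\int_0^z(1-x^2)^q\,dx}{\int_0^1(1-x^2)^q\,dx}.$$

This function is odd. On $[0,1]$ it is increasing and concave. It is also non-decreasing in $k$ there, since raising $q$ multiplies the integrand by a decreasing function.

Put $g_k(x)=xM_k(2x)$ for $x\in[0,1/2]$. Then $g_k$ is non-negative and non-decreasing, and

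$$g_k(ux)\ge u^2g_{k-1}(x)\qquad\text{for }u\in[0,1].\tag{8}$$

The vote uses samples that are independent of $S_k$. So the expected gain of the output at epoch $k$ is $(1-\gamma_k)\,\mathbf E\,g_k(|G(S_k)|)$.

Condition on $Z_{1:n_k}$. We claim that, with probability at least $1-\gamma_k/3$,

$$|G(S_k)|\ge(1-\gamma_k/3)\,|G(S_{k-1})|.$$

If $G(\widetilde S_k)\ge(1-\gamma_k/3)|G(S_{k-1})|$, this holds whether or not the candidate is accepted. Otherwise, Lemma 15(i) applies to one of the two tests. Then $S_k=S_{k-1}$ except with probability $e^{-\lambda_k}\le\epsilon_k\le\gamma_k/3$. This proves the claim.

By (8), the expected gain at epoch $k$ is at least

$$(1-\gamma_k)(1-\gamma_k/3)^3\,\mathbf E\,g_{k-1}(|G(S_{k-1})|).$$

The leading factor is at least $1-2\gamma_k\ge1-\gamma_{k-1}$. Hence the expected gain never decreases.

**Rate.** Put $e(Q)=\min(\mathcal E(Q),\mathcal E(-Q))$. The larger of these two excess risks is at least their average $\mathcal E(Q_0)\ge\Delta$, so it never lies in an interval $(r_{i-1},t_i)$ with $i\ge k_0$.

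Say that epoch $i$ *succeeds* if $\mathcal E(\widetilde S_i)\le r_i$, and either the candidate is accepted or $e(S_{i-1})\in(r_{i-1},t_i)$. By Assumption 2 and Lemma 15(ii), epoch $i$ fails with probability at most $3n_i^{-p}$.

Let $k$ be large and put $j=\lceil k/p\rceil$. All epochs in $[j,k]$ succeed, except with probability at most $4/n_k$. By the choice of $p$,

$$t_k=n_k^{-\frac{1-\mu}{1-\beta}+o(1)}\le a\,n_k^{-\rho/p}\le r_{j-1}.$$

Suppose that all these epochs succeed. Then one of them accepts its candidate. Otherwise $S_{j-1}=S_{k-1}$, and we would have $r_{j-1}<e(S_{j-1})<t_k$. After one acceptance, every later successful epoch also accepts. Thus $\mathcal E(S_k)\le r_k$.

In that case $G(S_k)\ge\Delta-r_k\ge\Delta/2$. By Hoeffding's inequality, $\omega_k=1$ except with probability $e^{-(n_k-1)\Delta^2/2}$. Therefore, for large $k$ and $3n_k\le n<3n_{k+1}$,

$$\mathbf E[\mathcal E(P_n)]\le r_k+\gamma_k+\frac4{n_k}+e^{-(n_k-1)\Delta^2/2}\le\frac{402\,\xi_k}\Delta .$$

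Since $\epsilon_k\le24\,p\ln n/n$, the theorem follows. ∎
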